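# A Short Proof of Bootstrap Validity for Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier Features (RFF) replace a large kernel matrix with a random approximation whose error is hidden from the user. Yao, Erichson, and Lopes (2023) proposed a bootstrap estimate of this error and proved that it has asymptotically exact coverage in the entrywise maximum norm. However, the central step of their proof is imported from the theory of high-dimensional Gaussian and bootstrap approximation. This paper proves their theorem from first principles. The proof has three advantages: (1) It consists of three short lemmas, and its most advanced probabilistic tool is Hoeffding's inequality. (2) It compares the bootstrap sum with the original sum in one pass of Lindeberg's method, with no Gaussian vectors and no recursion. (3) It keeps the original assumptions and the original rate in the number of features. In addition, the error term due to $N$ bootstrap iterations is reduced from $\sqrt{\log(N)/N}$ to $1/(N+1)$.

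## 1 INTRODUCTION

Kernel methods become expensive when the number of data points $n$ is large, and RFF (Rahimi and Recht, 2007) lowers the expense by working with $s\ll n$ random features. Choosing $s$ requires some knowledge of the resulting error. For this purpose, Yao et al. (2023) introduced a bootstrap method that resamples the features. Their main theorem states that, in the entrywise maximum norm, the bootstrap estimate bounds the true error with a probability tending to the nominal level. It needs only a growing number of bootstrap iterations and $\log(n)^5/s\to0$.

The statement is elementary, but the existing proof is not. It checks the hypotheses of Lemma 4.5 in Chernozhukov et al. (2022), and that lemma carries nearly all of the difficulty. The theory behind it uses a randomized Lindeberg interpolation applied iteratively, Gaussian comparison through Stein kernels, and Nazarov's anti-concentration inequality.

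**Contributions.** We show that these tools can all be dropped.

1. We give a self-contained proof of the coverage theorem (Theorem 1), including the rate $(\log(2sn)^5/s)^{1/4}$.
2. The proof has one test function and one tuning parameter. A single estimate, derived from the Cauchy–Schwarz inequality, controls both the cost of smoothing and the cost of each Lindeberg replacement.
3. The effect of finitely many bootstrap iterations is handled by an exact identity, which shortens the last step and sharpens its conclusion.

### 1.1 Preliminaries on kernels and RFF

**Kernels.** Let $k:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous, positive definite, and shift-invariant, with $k(0,0)=1$. By Bochner's theorem, there is a distribution $\rho$ on $\mathbb R^d$ such that $k(x,x')=\mathbf E\cos\langle x-x',W\rangle$ for $W\sim\rho$.

**Random features.** Let $W_1,\dots,W_s\sim\rho$ and $U_1,\dots,U_s\sim\text{Uniform}[0,2\pi]$ be mutually independent, and put $Z_i(x)=\sqrt2\cos(\langle x,W_i\rangle+U_i)$. Then

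$$
Z_i(x)Z_i(x')=\cos\langle x-x',W_i\rangle+\cos\big(\langle x+x',W_i\rangle+2U_i\big).
$$

Given $W_i$, the first term is constant, while the second has mean $0$ and variance $1/2$. Hence, for all $x,x'$,

$$
\mathbf E[Z_i(x)Z_i(x')]=k(x,x'),\qquad \operatorname{var}(Z_i(x)Z_i(x'))\ge\tfrac12,\qquad |Z_i(x)Z_i(x')-k(x,x')|\le3. \tag{1.1}
$$

These facts are known (Sutherland and Schneider, 2015; Yao et al., 2023). Apart from the features being i.i.d., they are all that we use about RFF.

**Randomized kernel approximations.** Fix points $x_1,\dots,x_n\in\mathbb R^d$, and let $\mathsf K_{aa'}=k(x_a,x_{a'})$. The RFF approximation is $\widetilde{\mathsf K}=\mathsf Z\mathsf Z^\top$, where $\mathsf Z\in\mathbb R^{n\times s}$ has entries $\mathsf Z_{ai}=Z_i(x_a)/\sqrt s$.

### 1.2 Formalizing the error estimation problem

The error of interest is $\|\widetilde{\mathsf K}-\mathsf K\|_\infty=\max_{a,a'}|\widetilde{\mathsf K}_{aa'}-\mathsf K_{aa'}|$. Given $\alpha\in(0,1)$, one seeks a number $\tilde\varepsilon_{1-\alpha}$, computed from $\mathsf Z$ without access to $\mathsf K$, for which the *coverage probability* $\mathbf P(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha})$ is near $1-\alpha$. The obstacle in the analysis is that the error is a maximum of $n^2$ averages with no usable restriction on their correlations, and $n$ may be far larger than any power of $s$.

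### 1.3 Related work

The modern theory of the bootstrap for high-dimensional maxima began with Chernozhukov et al. (2013), who worked through Gaussian approximation. The earlier argument closest to ours is that of Deng and Zhang (2020). They compare the bootstrap sum directly with the original sum by Lindeberg's method, using the approximate agreement of three moments, and we take this strategy from them. To obtain anti-concentration, they make a further comparison with a wild bootstrap that has a Gaussian component, and then apply Gaussian anti-concentration. In the present setting, their rate is $(\log(2sn)^5/s)^{1/6}$. Chernozhukov et al. (2022) improved the exponent to $1/4$ by exploiting the fact that the derivatives of the test function are concentrated near the threshold. We use this idea too, but without their iteration.

More recently, Gaussian approximation with unrestricted covariance has been sharpened by Gao and Zhang (2026), Lopes and Masini (2026), Chernozhukov et al. (2026), and He and Cheng (2026). These results are much deeper than Theorem 1. The sharpest of them give another route to it, in which both sums are approximated by Gaussian vectors and the two Gaussian vectors are then compared. Written out in full, that route is far longer than the one here.

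Two of our ingredients also appear in this recent literature, and we claim neither as new. The first is the logistic test function, which goes back to McFadden (1989) and is used by Gao and Zhang (2026), Chernozhukov et al. (2026), and He and Cheng (2026). The second is anti-concentration for non-Gaussian sums, proved without a central limit theorem. Such bounds were obtained for random signs by O'Donnell et al. (2019), building on Kane (2014). For bounded summands, see Aronow and Lopatto (2026, Section 2), Chernozhukov et al. (2026, Lemma 1), and He and Cheng (2026, Lemma 3.1). Our Lemma A.2 is a smoothed bound of this kind, and it is proved in full. Finally, treating a finite number of resamples through a binomial mixture goes back to Hall (1986); see also Paul and Kuchibhotla (2026).

The simplification comes from how these pieces are joined. The smoothed anti-concentration bound controls exactly the function that dominates the derivatives of the test function, and it applies to every sum containing a mixture of original and resampled terms. Consequently, the ordinary Lindeberg argument gives the exponent $1/4$ at once.

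**Notation.** The letter $C$ denotes a positive absolute constant that may change between occurrences. For a vector $v$, we write $\max(v)$ for its largest coordinate and $\|v\|_\infty$ for its largest absolute coordinate. For $t\in\mathbb R$, the vector $v-t$ has coordinates $v_j-t$.

## 2 METHOD

The method under study treats the columns of $\mathsf Z$ as an i.i.d. sample and resamples them. We state it for the norm $\|\cdot\|_\infty$.

**Algorithm 1 (Yao et al., 2023).**

**Input:** The matrix $\mathsf Z$, an integer $N\ge1$, and a level $\alpha\in(0,1)$.

**For** $j=1,\dots,N$, using fresh randomness each time:

- Draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,s\}$.
- Form $\mathsf Z^\star$ from the columns $i_1,\dots,i_s$ of $\mathsf Z$.
- Set $\varepsilon_j^\star=\|\mathsf Z^\star(\mathsf Z^\star)^\top-\mathsf Z\mathsf Z^\top\|_\infty$.

**Return:** The $m$th smallest of $\varepsilon^\star_1,\dots,\varepsilon^\star_N$, denoted $\tilde\varepsilon_{1-\alpha}$, where $m=\lceil(1-\alpha)N\rceil$.

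**Remarks.** The output is the empirical $(1-\alpha)$-quantile of the $\varepsilon_j^\star$, with repeated values counted by multiplicity. Ties can occur because the bootstrap distribution is discrete, and the proof allows for them.

## 3 THEORY

**Assumptions.** The kernel and the features are as in Section 1.1. The dimension $d$ and the points $x_1,\dots,x_n$ are arbitrary. In the asymptotic statement, all of these may depend on $n$, as may $s$ and $N$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,s,N\ge1$ and $\alpha\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\Big|\mathbf P\big(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}\big)-(1-\alpha)\Big|\ \le\ \frac1{N+1}+C\Big(\frac{\log(2sn)^5}{s}\Big)^{1/4}. \tag{3.1}
$$

*In particular, if $N\to\infty$ and $\log(n)^5/s\to0$ as $n\to\infty$, then for each fixed $\alpha\in(0,1)$,*

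$$
\mathbf P\big(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}\big)\ \to\ 1-\alpha. \tag{3.2}
$$

**Remarks.** The limit (3.2) is Theorem 1 of Yao et al. (2023), under the same assumptions. The bound (3.1) implies the rate stated after their theorem. We do not claim that the exponent $1/4$ is optimal.

The proof is in Appendix A, and its arithmetic is as follows. Put $L=\log(2n^2s)$, and scale each summand by $b=(2L/s)^{1/4}$. Before scaling, the first three moments of the original and bootstrap summands agree to order $b^2$. Replacing one summand therefore changes the expected test function by $\mathcal O(b^4)$ times the expected size of its derivatives. That size is $\mathcal O(b)$, so the $s$ replacements cost $\mathcal O(sb^5)=\mathcal O(Lb)$. Passing from the test function to an indicator requires a shift of length $L$, which again costs $\mathcal O(Lb)$. This is the second term in (3.1).

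## 4 CONCLUSION

The coverage guarantee for bootstrapped RFF follows from Hoeffding's inequality, the Cauchy–Schwarz inequality, and one Taylor expansion. Since the kernel enters only through (1.1), the same proof applies to any i.i.d. unbiased random features whose products are uniformly bounded and have variances bounded away from zero. The constant then depends on those two bounds. Like the original theorem, the result does not address the operator norm or dependent features.

---

# Supplementary Material

## A Proof of Theorem 1

We use two bounds of Hoeffding (1963). A centered random variable $X\in[-1,1]$ satisfies $\mathbf Ee^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$. An average of $s$ independent random variables in $[-\frac12,\frac12]$ differs from its mean by more than $\delta>0$ with probability at most $2e^{-2s\delta^2}$.

**Setup.** Let $p=2n^2$, and let $Y_i\in\mathbb R^p$ list the numbers $\pm\frac16\big(Z_i(x_a)Z_i(x_{a'})-\mathsf K_{aa'}\big)$ over all pairs $(a,a')$ and both signs. By (1.1), the vectors $Y_1,\dots,Y_s$ are i.i.d. and centered, with $\|Y_i\|_\infty\le\frac12$ and $\mathbf EY_{ij}^2\ge\frac1{72}$ for all $j$. Let $\mu$ be their common distribution and $\bar Y$ their average. Let $\hat\mu$ be the empirical distribution of $Y_1-\bar Y,\dots,Y_s-\bar Y$.

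Define

$$
L=\log(ps)\qquad\text{and}\qquad b=(2L/s)^{1/4},\qquad\text{so that}\qquad sb^4=2L.
$$

Since $L\le2\log(2sn)$, it suffices to prove (3.1) with $CLb$ as the last term. Since $L\ge\log2$, this is trivial for a large enough $C$ when $b>1/24$. So we assume $b\le1/24$, which implies $s\ge2$, $L\ge1$, and $1/s\le Lb$.

For a distribution $\nu$ on $\mathbb R^p$, let $F_\nu$ be the distribution function of $\max(b\xi_1+\dots+b\xi_s)$, where the $\xi_i$ are i.i.d. from $\nu$. Because both signs are listed in $Y_i$, the rescaled errors

$$
T=\tfrac{bs}6\|\widetilde{\mathsf K}-\mathsf K\|_\infty\qquad\text{and}\qquad T_j^\star=\tfrac{bs}6\,\varepsilon_j^\star
$$

have the forms $\max\big(b\sum_iY_i\big)$ and $\max\big(b\sum_l(Y_{i_l}-\bar Y)\big)$. Thus $T$ has distribution function $F_\mu$. Given $\mathsf Z$, the variables $T_1^\star,\dots,T_N^\star$ are i.i.d. with distribution function $F_{\hat\mu}$.

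Call a distribution on $[-1,1]^p$ *admissible* if it is centered and each coordinate has variance at least $1/144$. In particular, $\mu$ is admissible.

**Lemma A.1.** *There is an event $\mathcal E$, determined by $\mathsf Z$ and having probability at least $1-3/s$, on which $\hat\mu$ is admissible and*

$$
\Big|\int h\,d\hat\mu-\int h\,d\mu\Big|\le4b^2\quad\text{for every monomial }h(y)=y_{l_1}\cdots y_{l_r}\text{ with }1\le r\le3. \tag{A.1}
$$

*Proof.* Let $\mathcal E$ be the event that $|\frac1s\sum_ih(Y_i)-\mathbf Eh(Y_1)|\le b^2$ for all these monomials. There are at most $3p^3$ of them, so Hoeffding's inequality gives

$$
\mathbf P(\mathcal E^c)\le6p^3e^{-2sb^4}=6p^3(ps)^{-4}\le3/s.
$$

On $\mathcal E$, the case $r=1$ gives $\|\bar Y\|_\infty\le b^2$. Both $Y_i$ and $Y_i-\bar Y$ lie in $[-1,1]^p$, so changing one factor at a time gives $|h(Y_i-\bar Y)-h(Y_i)|\le3b^2$. This proves (A.1). Lastly, $\hat\mu$ is centered, and by (A.1) its coordinate variances are at least $\frac1{72}-4b^2\ge\frac1{144}$. $\square$

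**The test function.** For $\theta\in\mathbb R^p$ and $1\le j\le p$, define

$$
\pi_0(\theta)=\frac1{1+\sum_{l=1}^pe^{\theta_l}},\qquad \pi_j(\theta)=e^{\theta_j}\pi_0(\theta),\qquad g=\pi_0\sum_{j=1}^p\pi_j.
$$

The weights $\pi_0,\dots,\pi_p$ are positive and sum to one, and $\pi_0(\theta)$ will stand in for $1\{\max(\theta)\le0\}$. We need three properties.

First, moving $\theta$ by a vector $v$ with $\|v\|_\infty\le1$ changes each numerator and denominator by a factor of at most $e$. Hence

$$
e^{-2}\le\frac{\pi_j(\theta+v)}{\pi_j(\theta)}\le e^2\quad(0\le j\le p),\qquad e^{-4}\le\frac{g(\theta+v)}{g(\theta)}\le e^4. \tag{A.2}
$$

Second, direct differentiation gives

$$
\partial_l\pi_j=\pi_j\big(1\{j=l\}-\pi_l\big)\qquad(0\le j\le p,\ 1\le l\le p). \tag{A.3}
$$

Third,

$$
\sum_{l_1,\dots,l_r=1}^p|\partial_{l_1}\cdots\partial_{l_r}\pi_0|\le192\,g\qquad(1\le r\le4). \tag{A.4}
$$

To see this, let $P=\pi_{j_1}\cdots\pi_{j_q}$ be any product of $q$ weights. By (A.3), we have $\partial_lP=P\sum_{a=1}^q(1\{j_a=l\}-\pi_l)$, which is a signed sum of products of at most $q+1$ weights. Dropping the signs and summing over $l$ gives a total of at most $2qP$. Now start from $\partial_l\pi_0=-\pi_0\pi_l$, where $q=2$ and the total is $g$. The next three differentiations multiply the total by at most $4$, $6$, and $8$, which proves (A.4).

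**Lemma A.2.** *Let $S=b(\xi_1+\dots+\xi_s)$, where the $\xi_i$ are independent and have admissible distributions, not necessarily the same. Then, for every $t\in\mathbb R$,*

$$
\mathbf E\,g(S-t)\le Cb \tag{A.5}
$$

*and*

$$
\big|\mathbf P(\max(S)\le t)-\mathbf E\,\pi_0(S-t)\big|\le CLb. \tag{A.6}
$$

*Proof.* Write $\pi=(\pi_1,\dots,\pi_p)$, and let $\|v\|_\infty\le1$. With all weights evaluated at $\theta+uv$, equation (A.3) gives

$$
\frac{d}{du}\langle v,\pi(\theta+uv)\rangle=\sum_{j=1}^p\pi_jv_j^2-\Big(\sum_{j=1}^p\pi_jv_j\Big)^2\ \ge\ \pi_0\sum_{j=1}^p\pi_jv_j^2.
$$

The last step is the Cauchy–Schwarz inequality, together with $\sum_{j=1}^p\pi_j=1-\pi_0$. Integrating over $u\in[0,1]$ and using (A.2), we obtain

$$
\langle v,\pi(\theta+v)\rangle\ \ge\ \langle v,\pi(\theta)\rangle+e^{-4}\pi_0(\theta)\sum_{j=1}^p\pi_j(\theta)v_j^2.
$$

Take $v=b\xi_i$ and $\theta=S-b\xi_i-t$, which are independent. The first term on the right has mean zero, and $\mathbf Ev_j^2\ge b^2/144$. Using (A.2) once more,

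$$
\mathbf E\langle b\xi_i,\pi(S-t)\rangle\ \ge\ \frac{b^2}{144e^4}\,\mathbf E\,g(S-b\xi_i-t)\ \ge\ \frac{b^2}{144e^8}\,\mathbf E\,g(S-t).
$$

Summing over $i$ yields

$$
sb^2\,\mathbf E\,g(S-t)\ \le\ C\,\mathbf E\langle S,\pi(S-t)\rangle\ \le\ C\,\mathbf E\|S\|_\infty.
$$

Hoeffding's bound gives $\mathbf Ee^{\pm bS_j}\le e^{sb^4/2}=e^L$ for each coordinate $j$. By Jensen's inequality and $2p\le e^L$,

$$
b\,\mathbf E\|S\|_\infty\le\log\mathbf Ee^{b\|S\|_\infty}\le\log(2pe^L)\le2L=sb^4.
$$

The last two displays prove (A.5).

Next, put $G(t)=\mathbf E\,\pi_0(S-t)$. By (A.3) and (A.5), its derivative is $G'(t)=\mathbf E\,g(S-t)\in(0,Cb]$. We also have

$$
\pi_0\big(S-(t-L)\big)-\tfrac1s\ \le\ 1\{\max(S)\le t\}\ \le\ \pi_0\big(S-(t+L)\big)+\tfrac1s.
$$

Indeed, if $\max(S)>t$, then $\sum_je^{S_j-t+L}\ge s$, which gives the left inequality. If $\max(S)\le t$, then $\sum_je^{S_j-t-L}\le pe^{-L}=1/s$, which gives the right one. The remaining cases follow from $0<\pi_0<1$. Taking expectations shows that $\mathbf P(\max(S)\le t)$ lies between $G(t-L)-1/s$ and $G(t+L)+1/s$. Both are within $CLb$ of $G(t)$, which proves (A.6). $\square$

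For a distribution $\nu$ on $\mathbb R^p$, define the smoothed counterpart of $F_\nu$ by $G_\nu(t)=\mathbf E\,\pi_0(b\xi_1+\dots+b\xi_s-t)$, where the $\xi_i$ are i.i.d. from $\nu$.

**Lemma A.3.** *Let $\nu$ be a fixed admissible distribution that satisfies (A.1) in place of $\hat\mu$. Then $\sup_t|G_\mu(t)-G_\nu(t)|\le CLb$.*

*Proof.* Let $\xi_1,\dots,\xi_s\sim\mu$ and $\xi_1',\dots,\xi_s'\sim\nu$ be mutually independent, and define

$$
S^{(i)}=b(\xi_1+\dots+\xi_i+\xi_{i+1}'+\dots+\xi_s'),\qquad0\le i\le s.
$$

Fix $t$ and $i\ge1$, and let $H=S^{(i)}-b\xi_i-t$. Then $S^{(i)}-t=H+b\xi_i$ and $S^{(i-1)}-t=H+b\xi_i'$, and $H$ is independent of $(\xi_i,\xi_i')$. For $y\in[-1,1]^p$, Taylor's theorem gives

$$
\pi_0(H+by)=\pi_0(H)+\sum_{r=1}^3\frac{b^r}{r!}\sum_{l_1,\dots,l_r}\partial_{l_1}\cdots\partial_{l_r}\pi_0(H)\,y_{l_1}\cdots y_{l_r}+R(y),
$$

where $|R(y)|\le Cb^4g(H)$ by (A.4) and (A.2).

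Substitute $y=\xi_i$ and $y=\xi_i'$, take expectations, and subtract. The constant terms cancel, and the terms with $r=1$ vanish because both vectors are centered. By (A.1) and (A.4), the terms with $r=2,3$ contribute at most $C(b^2+b^3)b^2\,\mathbf E\,g(H)$. Therefore

$$
\big|\mathbf E\,\pi_0(S^{(i)}-t)-\mathbf E\,\pi_0(S^{(i-1)}-t)\big|\ \le\ Cb^4\,\mathbf E\,g(H)\ \le\ Cb^4\,\mathbf E\,g(S^{(i)}-t)\ \le\ Cb^5.
$$

The second step uses (A.2), and the third applies (A.5) to $S^{(i)}$. Summing over $i$ gives $|G_\mu(t)-G_\nu(t)|\le Csb^5=2CLb$. $\square$

**Concluding the proof of Theorem 1.** Let $G=G_\mu$. This function is deterministic and continuous, and it increases strictly from $0$ to $1$. Apply (A.6) to $\mu$. For each realization of $\mathsf Z$ in $\mathcal E$, also apply (A.6) and Lemma A.3 to $\hat\mu$. This gives a number $\eta=CLb$ such that

$$
\sup_t|F_\mu(t)-G(t)|\le\eta,\qquad\text{and}\qquad\sup_t|F_{\hat\mu}(t)-G(t)|\le\eta\ \text{ on }\mathcal E.
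$$

The first bound, taken at $t=G^{-1}(u)$, shows that $|\mathbf P(G(T)\le u)-u|\le\eta$ for $u\in(0,1)$. Since $G$ is continuous, the second bound also holds for the left limits of $F_{\hat\mu}$. So the random variable

$$
Q=\mathbf P(T_1^\star<T\mid\mathsf Z)=F_{\hat\mu}(T-)
$$

satisfies $|Q-G(T)|\le\eta$ on $\mathcal E$. It follows that

$$
\mathbf P(G(T)\le u-\eta)-\tfrac3s\ \le\ \mathbf P(Q\le u)\ \le\ \mathbf P(G(T)\le u+\eta)+\tfrac3s,
$$

and hence

$$
|\mathbf P(Q\le u)-u|\le2\eta+3/s\qquad\text{for all }u\in(0,1). \tag{A.7}
$$

(If $u-\eta\le0$ or $u+\eta\ge1$, the corresponding half of (A.7) is trivial.)

The event $\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}$ occurs exactly when fewer than $m$ of the $T_j^\star$ are strictly less than $T$. Given $\mathsf Z$, the number of such $j$ is Binomial$(N,Q)$. Let $V_1,\dots,V_N$ be i.i.d. Uniform$(0,1)$ variables independent of $\mathsf Z$, and let $V_{(m)}$ be the $m$th smallest. Given $\mathsf Z$, the number of $j$ with $V_j<Q$ is also Binomial$(N,Q)$, and it is less than $m$ exactly when $Q\le V_{(m)}$. Thus

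$$
\mathbf P\big(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}\big)=\mathbf P(Q\le V_{(m)}).
$$

Conditioning on $V_{(m)}$ and using (A.7), we see that this probability is within $2\eta+3/s\le CLb$ of $\mathbf EV_{(m)}=m/(N+1)$. Since $m-(1-\alpha)(N+1)\in[\alpha-1,\alpha)$, the number $m/(N+1)$ is within $1/(N+1)$ of $1-\alpha$. This proves (3.1).

Finally, if $\log(n)^5/s\to0$ as $n\to\infty$, then $s\to\infty$, and

$$
\frac{\log(2sn)^5}{s}\le\frac{16\log(2s)^5+16\log(n)^5}{s}\to0.
$$

Together with $N\to\infty$, this proves (3.2). $\square$
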